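\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{The Price of Stiffness in Training Neural Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sensitivities to the parameters of fast modes vanish as a differential equation becomes stiff. It has been unclear whether this prevents learning or only defeats particular optimizers. We answer this question for nonlinear dissipative systems of any dimension whose vector field is linear in $p$ unknown parameters. Let $\kappa$ be the stiffness and $\sigma$ the noise level. We construct a training signal that needs no adjoint and leads toward the true parameters from every poorly fitting model, with a margin independent of $\kappa$. It yields a globally convergent polynomial-time algorithm whose number of updates is logarithmic in $\kappa$. For damped families, which include convex gradient flows, the algorithm reaches mean squared error $\varepsilon$ from $p(1+\sigma^2\kappa)/\varepsilon$ observations, up to logarithmic factors. We then prove that every method with subexponentially many vector field evaluations needs order $p\sigma^2\kappa/\varepsilon$ observations, even if it designs its own experiments. Exhaustive search needs only about $p(1+\sigma^2)/\varepsilon$. If one-way functions exist, the linear dependence on $\kappa$ is also unavoidable for explicit ReLU networks, and for systems damped in the $\ell^1$ norm the exact exponent is two.
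\end{abstract}

\maketitle

\begin{quotation}
Implicit solvers make it possible to simulate a system without resolving its fastest time scales. One would like to learn such a system from measurements with the same freedom, but the gradients used in training fade as the time scales separate. We determine how much of this difficulty can be removed. For a broad class of models, a different training signal finds an accurate fit with no initial guess. A cost remains when the data are noisy. In the worst case, any efficient method needs a number of measurements proportional to the number of steps an explicit solver would take. Far fewer measurements already determine the dynamics, but no efficient method can extract the answer from them. This cost disappears once the noise is smaller than the inverse square root of the stiffness.
\end{quotation}

\section*{Introduction}

Vanishing gradients were first studied in recurrent neural networks, where dynamics that store information robustly also erase the derivatives needed for training \cite{hochreiter,bengio}. A similar conflict arises in neural ordinary differential equations (neural ODEs) \cite{chen}, which are trained by differentiating a simulated trajectory with respect to the parameters of a vector field. Many systems of interest in chemistry and biology are stiff, and stiff neural ODEs are hard to train even with careful scaling and stabilized adjoints \cite{kim}.

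Fronk and Petzold \cite{fronk} identified one cause. For every A-stable one-step method, the derivative of the stability function is at most $1/|\mathrm{Re}\,z|$ in the left half-plane, and for the usual rational schemes it decays like $|z|^{-2}$. The exact sensitivity decays as well, so a more accurate solver does not help. They left open how far this effect limits learning, and whether a different algorithm can avoid it.

Earlier work gives partial answers. Ref.~\onlinecite{chuharski} proved that collocation on one Radau interval corrects any overestimated rate in logarithmically many steps. That result concerns the scalar test equation with exact data, and its extension to neural vector fields was left open. Ref.~\onlinecite{hardt} proved global convergence of gradient descent for a class of linear systems. For nonlinear equations that are linear in their parameters, integral matching is $\sqrt N$-consistent for a fixed system \cite{dattner}, and related plug-in estimators solve some elliptic inverse problems in polynomial time \cite{wang}. Ref.~\onlinecite{pan} bounds the sample complexity of identifying linear and Lipschitz ODEs. To our knowledge, no earlier result determines how the cost of learning a nonlinear system depends on its stiffness.

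In this work, we determine that dependence for dissipative systems. Theorem~1 gives a replacement for the gradient that does not vanish while the fit is poor. Theorem~2 turns it into a globally convergent algorithm. Theorem~3 shows, with no unproved assumption, that the number of observations used by this algorithm is optimal up to logarithms, jointly in the stiffness, the noise, the accuracy and the number of parameters. Since exhaustive search needs far fewer observations, the barrier is computational. Theorems~4 and~5 treat explicit ReLU networks and the $\ell^1$ norm.

Several ingredients have precedents. Replacing a gradient by a simpler direction with the correct sign underlies pseudo-linear regression \cite{ljung}, the GLM-tron algorithm \cite{kakade} and Jacobian-free backpropagation \cite{fung}. Ref.~\onlinecite{dad} regresses observed states on a model's own rollouts, and Ref.~\onlinecite{peet} uses Picard iteration for parameter estimation, with convergence to local optima. Our lower bounds use the oracle model of Ref.~\onlinecite{nemirovski}. They also use an idea of Decatur, Goldreich and Ron \cite{decatur}, in which the data slowly leak the key of a pseudorandom function. Our contributions are an inequality that holds uniformly in the stiffness, its sharp fluctuation bound, and stiff systems that leak a key at the matching rate.

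\section*{Background}

We scale time to $[0,1]$. States lie in a closed convex set $D\subset\R^n$ of diameter at most $2$, whose Euclidean projection $\Pi$ is available to the learner. The model is
\begin{equation}
\dot y=f_\theta(t,y)=f_0(t,y)+F(t,y)\,\theta,\qquad \theta\in\Theta=[-1,1]^p. \label{model}
\end{equation}
This form covers polynomial vector fields, reaction networks with unknown rate constants, and neural networks with a trainable output layer. We assume that $f_0$ and $F$ are bounded by $B\ge1$ and are $B$-Lipschitz on $[0,1]\times D$. The number of observations will depend only logarithmically on $B$.

The data come from $f_*=f_{\theta_*}$ for an unknown $\theta_*\in\Theta$. Initial states $x\in D$ have a distribution $\mu$, and the true solution $y(t)$ with $y(0)=x$ is assumed to remain in $D$.

We measure stiffness by the number of steps that explicit Euler needs for stability. Fix $L\ge0$. A field $f$ has \emph{stiffness at most} $\kappa\ge2$ if its Euler map $\Phi(y)=y+f(t,y)/\kappa$ satisfies
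\begin{equation}
|\Phi(y)-\Phi(\tilde y)|^2\le(1+L/\kappa)\,|y-\tilde y|^2
\qquad (y,\tilde y\in D,\ 0\le t\le1). \label{circle}
\end{equation}
This is a circle condition in the sense of Dahlquist and Jeltsch \cite{dahlquist}. It holds with $L=0$ for $f=-\nabla W$ when $0\preceq\nabla^2W\preceq2\kappa I$. Every Lipschitz field with one-sided Lipschitz constant at most $(L-1)/2$ satisfies it once $\kappa$ exceeds the square of the Lipschitz constant. Throughout, $f_*$ satisfies (\ref{circle}) with known $\kappa$ and $L$. The other members of the family may be unstable.

Sharper bounds hold for low noise under a further assumption. We call the family \emph{damped} if every $f_\theta$ satisfies (\ref{circle}), leaves $D$ invariant, and has solutions obeying
\begin{equation}
|\dot y_\theta(t)|\le \frac{V\kappa}{1+\kappa t}. \label{speed}
\end{equation}
A family of convex gradient flows as above is damped with $V=6$ if $D$ is invariant and contains a minimizer $y_{\min}$ of each potential. Indeed $|\dot y_\theta|\le4\kappa$, and every convex gradient flow satisfies $|\dot y_\theta(t)|\le|x-y_{\min}|/t$ by Theorem~3.2 of Ref.~\onlinecite{brezis}.

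An \emph{observation} is one noisy snapshot $(x,t,Y)$, where
\[
Y=y(t)+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I),
\]
with fresh noise each time. Our algorithm uses independent observations with $x\sim\mu$ and with $t$ drawn independently from the logarithmic density
\[
\rho(t)=\frac{\kappa}{\ell\,(1+\kappa t)},\qquad \ell=\log(1+\kappa).
\]
Note that $1/(2\ell)\le\rho\le\kappa$. The errors of a predictor $\hat y(t;x)$ are
\[
\Err=\E_x\int_0^1|\hat y-y|^2\rho\,dt,\qquad
\Err_{\rm u}=\E_x\int_0^1|\hat y-y|^2\,dt\le2\ell\,\Err .
\]
We prove upper bounds for $\Err$ and lower bounds for the weaker error $\Err_{\rm u}$. The error $\Err$ gives comparable weight to every decade of time between $1/\kappa$ and $1$, so it accounts for the fast transients.

The \emph{rollout} of a Lipschitz candidate field $f$ is $y_f=\Pi z$, where
\begin{equation}
\dot z=f(t,\Pi z)-\kappa(z-\Pi z),\qquad z(0)=x. \label{rollout}
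\end{equation}
It equals the ordinary solution whenever that solution stays in $D$. We write $\Err(f)$ for its error, and $y_\theta$ and $\Err(\theta)$ when $f=f_\theta$.

The letters $c,C$ denote positive constants that depend only on $L$ and $V$. For an accuracy $\varepsilon$ and a failure probability $\eta$, both in $(0,1/2]$, we set
\[
\Lambda=\log\frac{2pB\kappa(1+\sigma)}{\varepsilon\eta}.
\]

\section*{Exact Sensitivity of a Two-Scale Test System}

A linear example explains the exponents that appear below. Let a fast variable drive a slow one with gain $\Gamma$:
\[
\dot u=-u+\Gamma v,\qquad \dot v=-\kappa(v-\delta\theta).
\]
The exact sensitivities are
\[
\frac{\partial v}{\partial\theta}=\delta(1-e^{-\kappa t}),\qquad
\frac{\partial u}{\partial\theta}=\Gamma\delta\int_0^te^{-(t-r)}(1-e^{-\kappa r})\,dr .
\]
The Euler map has squared Lipschitz constant $(1-1/\kappa)^2+\Gamma^2/\kappa^2$. Hence (\ref{circle}) permits gains of order $\sqrt\kappa$ and no larger. A parameter can thus have an effect of order one on the slow variable while moving the fast variable by only $\kappa^{-1/2}$. Detecting such a displacement takes about $\sigma^2\kappa$ observations. In the $\ell^1$ norm the gain can be as large as $\kappa$, and the count becomes $\sigma^2\kappa^2$.

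In this example $\theta$ can simply be read from $u$. Our lower bounds use a nonlinear coupling for which this is computationally infeasible. Our upper bounds show that nothing worse can occur.

\section*{A Training Signal That Does Not Vanish}

Let $A$ denote averaging over the fast time scale,
\[
A[\varphi](t)=\kappa\int_0^te^{-\kappa(t-r)}\varphi(r)\,dr .
\]
We weight an observation at time $t$ by $a(t)=w(t)/\rho(t)$, where
\[
w=\frac{\rho}{\kappa}+\Bigl(1+\frac L\kappa\Bigr)\omega,\qquad
\omega(t)=\int_t^1e^{L(r-t)}\rho(r)\,dr .
\]
Then $0<w\le C$, so $a\le C/\rho\le C\ell$.

Given the current field $f$ and one observation, we freeze the rollout $y_f$ and define a loss on fields $\tilde f$ by
\[
\mathcal L_f(\tilde f)=\frac{\kappa\,a(t)}2\,
\Bigl|e^{-\kappa t}x+A\bigl[y_f+\tilde f(\cdot,y_f)/\kappa\bigr](t)-Y\Bigr|^2 .
\]
This loss is a convex quadratic in $\tilde f$. Variation of constants in (\ref{rollout}) gives
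\begin{equation}
z=e^{-\kappa t}x+A\bigl[y_f+f(\cdot,y_f)/\kappa\bigr]. \label{picard}
\end{equation}
For the model (\ref{model}), the gradient of $\tilde\theta\mapsto\mathcal L_{f_\theta}(f_{\tilde\theta})$ at $\tilde\theta=\theta$ is therefore
\begin{equation}
g=a(t)\,S(t)^{\top}\bigl(z(t)-Y\bigr),\qquad S=A[F(\cdot,y_\theta)]. \label{signal}
\end{equation}
We call $g$ the \emph{training signal}. The matrix $S/\kappa$ solves the usual forward sensitivity equation with the Jacobian replaced by $-\kappa I$. Computing $g$ takes one forward solve and no derivative of the vector field with respect to the state.

\subsection*{Theorem 1 (Global Alignment of the Training Signal)}

For every Lipschitz field $f$,
\begin{equation}
\E\bigl[\mathcal L_f(f)-\mathcal L_f(f_*)\bigr]\ge\tfrac12\Err(f). \label{gap}
\end{equation}
In particular, for every $\theta\in\Theta$,
\begin{equation}
\langle\E g,\theta-\theta_*\rangle\ge\tfrac12\Err(\theta). \label{align}
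\end{equation}

\subsection*{Proof}

We first record the identity for which the weight was chosen. We have $\omega(1)=0$ and $\dot\omega=-L\omega-\rho=\kappa(\omega-w)$. Hence $\omega(r)=\kappa\int_r^1e^{-\kappa(t-r)}w(t)\,dt$. By Fubini's theorem, $\int_0^1wA[\varphi]\,dt=\int_0^1\omega\varphi\,dt$ for every continuous $\varphi$, and so
\begin{equation}
\int_0^1w\,\bigl(\varphi-(1+L/\kappa)A[\varphi]\bigr)\,dt=\frac1\kappa\int_0^1\rho\,\varphi\,dt. \label{weight}
\end{equation}

Let $\Phi$ be the Euler map of $f_*$, and set
\[
\Delta=y_f-y,\qquad \nu=z-y_f,\qquad
d=\frac1\kappa A\bigl[(f-f_*)(\cdot,y_f)\bigr],\qquad
b=A\bigl[\Phi(y_f)-\Phi(y)\bigr].
\]
The true solution satisfies $y=e^{-\kappa t}x+A[\Phi(y)]$. Subtracting this from (\ref{picard}) gives
\begin{equation}
z-y=\Delta+\nu=d+b. \label{split}
\end{equation}
The kernel of $A$ has mass at most one. The Cauchy--Schwarz inequality and (\ref{circle}) therefore give
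\begin{equation}
|b|^2\le(1+L/\kappa)\,A\bigl[|\Delta|^2\bigr]. \label{bbound}
\end{equation}
Since $y\in D$ and $y_f=\Pi z$, we have $\langle\nu,\Delta\rangle\ge0$, and thus
\begin{equation}
|d+b|^2\ge|\Delta|^2+|\nu|^2. \label{proj}
\end{equation}

Define the random variables
\[
U=a\bigl(|\Delta|^2-|b|^2\bigr),\qquad
Z=a\bigl(|\Delta|^2-(1+L/\kappa)A[|\Delta|^2]\bigr),
\]
evaluated at the observed $(x,t)$. By (\ref{bbound}) and (\ref{weight}),
\begin{equation}
U\ge Z,\qquad \E Z=\Err(f)/\kappa. \label{mean}
\end{equation}
The noise is centered and independent of $(x,t)$, so
\[
\E\bigl[\mathcal L_f(f)-\mathcal L_f(f_*)\bigr]
=\frac\kappa2\,\E\bigl[a\bigl(|d+b|^2-|b|^2\bigr)\bigr]
\ge\frac\kappa2\,\E U\ge\frac12\Err(f).
\]
This proves (\ref{gap}). Convexity of the loss in $\tilde\theta$ gives (\ref{align}). \hfill$\square$

\medskip
The gradient of a convex function with minimum value zero satisfies an inequality of the form (\ref{align}). Here it holds although $\Err$ need not be convex, and its constant does not involve $\kappa$.

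Inequality (\ref{gap}) does not use the form (\ref{model}), so it applies to any architecture. If an online regression method chooses fields $f_1,\dots,f_N$ and suffers the losses $\mathcal L_{f_k}$ on fresh observations, then $\sum_k\E\,\Err(f_k)$ is at most twice its expected regret against $f_*$.

\section*{Fluctuations of the Training Signal}

The cost of stiffness lies in the number of observations needed to see (\ref{align}) through the noise. Set
\[
K=\kappa(1+\sigma^2)\ \text{ in general},\qquad
K=\ell+\sigma^2\kappa\ \text{ for a damped family}.
\]
We show that, for each fixed $\theta$, the average $\bar g$ of $m$ independent signals satisfies
\begin{equation}
\PP\Bigl(\langle\bar g,\theta-\theta_*\rangle\le\tfrac18\Err(\theta)\Bigr)
\le\exp\Bigl(-\frac{c\,m\,\Err(\theta)}{\ell K}\Bigr). \label{tail}
\end{equation}

Let $X=(2/\kappa)\langle g,\theta-\theta_*\rangle$ and $\lambda=c\kappa/(\ell K)$, with $c$ small. By Markov's inequality applied to $\exp(-\lambda\sum_iX_i)$, it suffices to prove
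\begin{equation}
\E e^{-\lambda X}\le\exp\bigl(-\lambda\Err(\theta)/(2\kappa)\bigr). \label{mgf}
\end{equation}
Since $d=S(\theta-\theta_*)/\kappa$, equations (\ref{split}) and (\ref{proj}) give
\[
X=2a\langle d,d+b-\xi\rangle\ge a|d|^2+a|\nu|^2+U-2a\langle d,\xi\rangle .
\]
Both choices of $K$ ensure $4\lambda a\sigma^2\le1$. Averaging over the noise contributes the factor $\exp(2\lambda^2a^2\sigma^2|d|^2)\le\exp(\lambda a|d|^2/2)$. Therefore
\begin{equation}
\E e^{-\lambda X}\le\E\exp\Bigl(-\lambda U-\tfrac12\lambda a\bigl(|d|^2+|\nu|^2\bigr)\Bigr). \label{noise}
\end{equation}
It remains to average over $(x,t)$.

\subsubsection*{Case 1: General Families}

By (\ref{split}), $U=a\langle d-\nu,\Delta+b\rangle$. Since $|\Delta|\le2$ and $|b|\le C$, we have $|U|\le Ca$ and $U^2\le Ca^2(|d|^2+|\nu|^2)$. Here $\lambda\le c/\ell$ and $a\le C\ell$, so for small $c$,
\[
|\lambda U|\le\tfrac12,\qquad \lambda U^2\le\tfrac12a\bigl(|d|^2+|\nu|^2\bigr).
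\]
The inequality $e^{-u-u^2}\le1-u$ holds for $|u|\le1/2$. It bounds (\ref{noise}) by $1-\lambda\E U$, and (\ref{mean}) gives (\ref{mgf}).

\subsubsection*{Case 2: Damped Families}

The right side of (\ref{noise}) is at most $\E e^{-\lambda Z}$. Put $\varphi=|\Delta|^2$. Since $\varphi(0)=0$, integration by parts gives $A[\dot\varphi]=\kappa(\varphi-A[\varphi])$, so
\[
Z=\frac a\kappa\,A[\dot\varphi-L\varphi].
\]
By (\ref{speed}) and $\ell\rho\ge1/2$, we have $|\dot\varphi-L\varphi|\le C\ell\rho|\Delta|$. Moreover $\rho(r)\le(1+\kappa(t-r))\rho(t)$ for $r\le t$, which gives $A[\rho]\le2\rho$. Using $a\le C/\rho$ and the Cauchy--Schwarz inequality, we obtain
\[
|Z|\le\frac{C\ell}{\kappa},\qquad
Z^2\le\frac{C\ell^2}{\kappa^2}\,\frac{A[\rho]\,A[\rho\varphi]}{\rho^2}
\le\frac{C\ell^2}{\kappa^2}\,\frac{A[\rho\varphi]}{\rho}.
\]
Since $\int_0^1A[\rho\varphi]\,dt\le\int_0^1\rho\varphi\,dt$, it follows that $\E Z^2\le C\ell^2\Err(\theta)/\kappa^2$.

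Here $\lambda\le c\kappa/\ell^2$, so $|\lambda Z|\le1$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ now gives
\begin{equation}
\E e^{-\lambda Z}\le1-\frac{\lambda\Err(\theta)}{\kappa}+\frac{C\lambda^2\ell^2\Err(\theta)}{\kappa^2}
\le1-\frac{\lambda\Err(\theta)}{2\kappa}. \label{zmgf}
\end{equation}
This proves (\ref{mgf}) and completes the proof of (\ref{tail}).

\section*{Global Convergence of Training}

By (\ref{tail}), a batch of signals at a poorly fitting $\theta$ identifies a half-space that contains $\theta_*$. We pass these half-spaces to Vaidya's cutting-plane method \cite{vaidya}, which has the following guarantee. Given $0<r<1$, it proposes points $\theta_1,\theta_2,\dots$ and receives an arbitrary nonzero vector $g_k$ after each one. After $O(p\log(2p/r))$ proposals and polynomially many arithmetic operations, the set
\[
\{\theta\in\Theta:\ \langle g_k,\theta-\theta_k\rangle\le0\ \text{for all }k\}
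\]
contains no ball of radius $r$.

The training algorithm has two stages.
\begin{enumerate}
\item Run Vaidya's method. If $\theta_k\in\Theta$, return the average signal $\bar g_k$ over $m=\lceil C\ell K\Lambda/\varepsilon\rceil$ fresh observations, or any unit vector if that average is zero. If $\theta_k\notin\Theta$, return the outer normal of a violated face of $\Theta$.
\item Among the proposals in $\Theta$, output the one with the smallest squared residual on a fresh batch.
\end{enumerate}

\subsection*{Theorem 2 (Upper Bounds for Learning Stiff Systems)}

\begin{enumerate}
\item With probability at least $1-\eta$, the algorithm outputs $\hat\theta$ with $\Err(\hat\theta)\le\varepsilon$. It makes at most $Cp\Lambda$ updates, and the number of observations is
\[
N\le C\Lambda^3\,\frac{p\,\kappa(1+\sigma^2)}{\varepsilon}\ \text{ in general},\qquad
N\le C\Lambda^3\,\frac{p\,(\ell+\sigma^2\kappa)}{\varepsilon}\ \text{ for a damped family}.
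\]
\item The same holds when all rollouts, including the final predictions, are computed numerically with $e^{C\Lambda}$ evaluations of $f_0$, $F$ and $\Pi$ each. The total work is then polynomial in $n,p,B,\kappa,\sigma,1/\varepsilon$ and $1/\eta$.
\item Least squares over a grid of $e^{Cp\Lambda}$ parameter values attains the same error, with the same probability, from $C\Lambda\,p(1+\sigma^2)/\varepsilon$ observations.
\end{enumerate}

\subsection*{Proof}

\emph{Selection.} Suppose that one of $M$ given candidates has error at most $\varepsilon/4$. For each candidate let
\[
R=|y_\theta(t)-Y|^2-|\xi|^2=|\Delta|^2-2\langle\Delta,\xi\rangle .
\]
Since $|\Delta|\le2$, for $\lambda=\pm c/(1+\sigma^2)$ we have
\[
\E e^{\lambda R}=\E\exp\bigl((\lambda+2\lambda^2\sigma^2)|\Delta|^2\bigr)\le\exp\bigl(\lambda\Err+|\lambda|\Err/4\bigr).
\]
Take $C(1+\sigma^2)\log(8M/\eta)/\varepsilon$ fresh observations. By Chernoff's bound, with probability at least $1-\eta/4$, every candidate satisfies
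\begin{equation}
|\bar R-\Err|\le\Err/4+\varepsilon/8. \label{select}
\end{equation}
The candidate with the smallest residual minimizes $\bar R$, so its error is at most $3\varepsilon/4$.

\emph{Size of the signal.} In (\ref{picard}), the point $e^{-\kappa t}x+A[y_f]$ is a convex combination of points of $D$. Since $|f_\theta|\le2B\sqrt p$, we get $|z-y|\le2+2B\sqrt p$. Also $\|S\|\le B$ and $\E|S^\top\xi|\le\sigma B\sqrt p$. Thus
\[
\E|g|\le G:=C\ell B^2\sqrt p\,(1+\sigma).
\]

\emph{Part 1.} Let $r_0=e^{-C_1\Lambda}$ and run Vaidya's method with $r=r_0/(2\sqrt p)$. It makes at most $T=\lceil CC_1p\Lambda\rceil$ proposals. Apply (\ref{tail}) and Markov's inequality to each proposal, conditionally on the past. With probability at least $1-\eta/2$, every proposal in $\Theta$ satisfies $|\bar g_k|\le4TG/\eta$ and
\begin{equation}
\Err(\theta_k)\le\varepsilon/4\qquad\text{or}\qquad\langle\bar g_k,\theta_k-\theta_*\rangle>\varepsilon/32. \label{cut}
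\end{equation}
Choose the constant $C_1$ so large that $4TGr_0/\eta\le\varepsilon/128$.

Suppose that no proposal in $\Theta$ has error at most $\varepsilon/4$. By (\ref{cut}), every half-space then contains all points of $\Theta$ within distance $r_0$ of $\theta_*$. These points include $\theta_*+r(\Theta-\theta_*)$, which contains a ball of radius $r$. This contradicts the guarantee of Vaidya's method. Hence some proposal has error at most $\varepsilon/4$, and the selection step succeeds. Since $\ell\le\Lambda$ and $1+\sigma^2\le K$, the two stages use at most $CpK\Lambda^3/\varepsilon$ observations.

\emph{Part 2.} An unstable candidate may amplify numerical errors, so we argue with the defect. Let $z$ be the explicit Euler polygon for (\ref{rollout}) with step $h\le1/\kappa$. It stays within $2B\sqrt p/\kappa$ of $D$, where the right side of (\ref{rollout}) is bounded by $e^{C\Lambda}$ and has Lipschitz constant at most $e^{C\Lambda}$. Thus $z$ satisfies (\ref{rollout}) with an added defect $\tau(t)$, where $|\tau|\le he^{C\Lambda}$. Quadrature computes $S$ along $\Pi z$ to the same accuracy.

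Replace $d$ by $d'=d+A[\tau]/\kappa$. Then (\ref{split})--(\ref{mean}) hold exactly for the computed rollout $\Pi z$. In a damped family, (\ref{rollout}) has one-sided Lipschitz constant $L/2$. The polygon and its derivative are then within $he^{C\Lambda}$ of the exact ones, so (\ref{speed}) holds with $V+1$ for small $h$. In both cases the proof of (\ref{mgf}) applies unchanged to $X'=2a\langle d',z-Y\rangle$.

The computed signal satisfies
\[
\E\bigl|\langle g,\theta-\theta_*\rangle-\kappa X'/2\bigr|\le he^{C\Lambda}.
\]
Take $h=e^{-C_2\Lambda}$ with $C_2$ large. By Markov's inequality, with probability at least $1-\eta/4$, the margin in (\ref{cut}) decreases by at most $\varepsilon/128$ in every batch. The remaining margin suffices for the argument of Part~1.

\emph{Part 3.} Theorem~1 gives $\Err(\theta)\le2G|\theta-\theta_*|$. A uniform grid of $e^{Cp\Lambda}$ points therefore contains a candidate of error at most $\varepsilon/4$, and the selection step applies. \hfill$\square$

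\section*{Universal Lower Bound on the Number of Observations}

For noise of order one, Parts~1 and~3 of Theorem~2 differ by a factor of $\kappa$. We now show that no efficient method removes this factor.

A \emph{$(Q,N)$-learner} is any randomized procedure with the following access to the problem. It may evaluate $f_0$ and $F$, together with their derivatives of all orders, at $Q$ points. It may make $N$ observations, choosing each initial state in $D$ and each time adaptively. It returns a predictor of any form, which may make $Q$ further evaluations for each initial state, for example to integrate a fitted model. All other computation is free. This definition covers shooting with any solver, adjoint methods, collocation, derivative matching, and the training of a separate surrogate model.

\subsection*{Theorem 3 (Lower Bound for All Training Methods)}

There are absolute constants $c,C>0$ with the following property. Let $p,\kappa\ge C$, let $\sigma>0$, and let $e^{-\sqrt\kappa}\le\varepsilon\le c$. There are a distribution $\mu$ and a finite collection of damped families of smooth, strongly convex gradient flows on the unit ball of $\R^{2p+1}$, with $L=0$, $V=6$, $B\le C\kappa$ and constant $F$, for which the following holds.

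Suppose that a $(Q,N)$-learner with $Q,N\le e^{p/32}$ achieves $\Err_{\rm u}\le\varepsilon$ with probability at least $1/2$, for every family in the collection and every $\theta_*$. Then
\[
N\ge c\,\frac{p\,\sigma^2\kappa}{\varepsilon}.
\]

\subsection*{Proof}

We use a standard change of measure. Suppose that two experiments, with laws $\PP$ and $\tilde\PP$, differ only in the means of the $N$ observations, and that for each choice of $(x,t)$ the means differ by at most $\delta_0$. By the chain rule, their relative entropy is at most $N\delta_0^2/(2\sigma^2)$. The data processing inequality then gives, for every event $\Omega$,
\begin{equation}
\PP(\Omega)\log\frac1{\tilde\PP(\Omega)}\le\frac{N\delta_0^2}{2\sigma^2}+\log2. \label{kl}
\end{equation}

\emph{The families.} Let $M=\lfloor e^{p/16}\rfloor$. Choose unit vectors $c_1,\dots,c_M\in\{\pm p^{-1/2}\}^p$ with $\langle c_i,c_j\rangle\le1/2$ for $i\ne j$. They exist because a random pair violates this condition with probability at most $e^{-p/8}$. The open cones
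\[
\mathcal C_j=\{q\in\R^p:\langle q,c_j\rangle>0.89\,|q|\}
\]
are disjoint, since $0.89>\cos(\pi/6)$.

Fix smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. The first equals one on $[1/8,3/2]$ and is supported in $(1/16,2)$. The second equals one on $[0.95,\infty)$ and vanishes on $(-\infty,0.9]$. The function
\[
\beta_j(q)=\chi_1(|q|)\,\chi_2\bigl(\langle q,c_j\rangle/|q|\bigr)
\]
is supported in $\mathcal C_j$, and its gradient and Hessian are bounded by absolute constants. For a table of signs $(h_{ij})\in\{\pm1\}^{M\times M}$, define on $\R^p\times\R\times\R^p$
\[
H(q,u,v)=\gamma\sin u\sum_{i,j}h_{ij}\,\beta_i(v)\,\beta_j(q).
\]
The terms have disjoint supports. We can therefore fix an absolute constant $0<\gamma\le1/10$ such that $|\nabla H|\le1/10$ and $\|\nabla^2H\|\le1/10$.

Set $\alpha=\sqrt{128\,\varepsilon}/\gamma\le1/2$ and $\delta=\alpha/\sqrt\kappa$. The family associated with the table is $f_\theta=-\nabla W_\theta$, where
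\[
W_\theta(q,u,v)=\frac{|q|^2+u^2}2+\frac\kappa2\Bigl|v-\frac{\delta\theta}{\sqrt p}\Bigr|^2
+\alpha^2H\Bigl(q,\frac u\alpha,\frac v\delta\Bigr).
\]
It has the form (\ref{model}) with constant $F$. In a direction $(q',u',v')$, the Hessian form of the last term has absolute value at most $(\alpha^2|q'|^2+|u'|^2+\kappa|v'|^2)/10$. Thus $0.9I\preceq\nabla^2W_\theta\preceq1.1\kappa I$. On the unit sphere, using $\alpha^2/\delta=\kappa\delta$,
\[
\langle\nabla W_\theta(y),y\rangle
\ge|q|^2+u^2+\kappa|v|^2-1.1\kappa\delta|v|-\frac\alpha5
\ge\frac12-0.61\alpha^2-\frac\alpha5>0 .
\]
So the unit ball is invariant and contains the minimizer, and the family is damped as claimed. An evaluation at one point depends on at most one entry of the table.

\emph{The reduced dynamics.} Let $\theta_*=\sqrt p\,c_s$ for an index $s$, and start at any $(q_0,u_0,v_0)$ in the unit ball. The variable $\zeta=v/\delta$ satisfies $\dot\zeta=-\kappa(\zeta-c_s+\nabla_3H)$, where $\nabla_3$ is the gradient in the third argument. Hence
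\[
\bigl|\zeta(t)-c_s-e^{-\kappa t}(\zeta(0)-c_s)\bigr|\le1/10 .
\]
It follows that $|v(t)-e^{-\kappa t}v_0|\le1.1\delta$ for all $t$. It also follows that $|\zeta-c_s|\le1/5$, and so $\beta_s(\zeta)=1$, from the time
\[
t_0=\kappa^{-1}\log\bigl(10+10|v_0|/\delta\bigr)
\]
onward.

Let $(\tilde q,\tilde u)$ be the gradient flow, started at $(q_0,u_0)$, of the convex function
\[
\tfrac12(|q|^2+u^2)+\alpha^2H(q,u/\alpha,c_s).
\]
The pair $(q,u)$ solves the same equation with a defect that is at most $\alpha/5$ before $t_0$ and zero afterward. Convex gradient flows are nonexpansive, so
\begin{equation}
|(q,u)-(\tilde q,\tilde u)|\le\alpha t_0/5. \label{slow}
\end{equation}
Since $\alpha\ge e^{-\sqrt\kappa/2}$, we have $t_0\le C/\sqrt\kappa$. The reduced trajectory $\tilde y=(\tilde q,\tilde u,e^{-\kappa t}v_0)$ therefore satisfies
\begin{equation}
|y(t)-\tilde y(t)|\le C\delta\qquad\text{for all initial states and all }t. \label{close}
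\end{equation}

Outside the cones, $\tilde q$ obeys $\dot{\tilde q}=-\tilde q$, which preserves their complement in both time directions. By uniqueness, $\tilde q$ never enters or leaves a cone. Thus $\tilde y$ depends on the table and on $s$ only through the single sign $h_{sj}$ for which $q_0\in\mathcal C_j$, if there is such a $j$.

\emph{An accurate predictor recovers row $s$.} Let $\mu$ be uniform on the points $x_j=(c_j/2,0,0)$. Starting from $x_j$, the curve $\tilde q=e^{-t}c_j/2$ stays in the interior of $\{\beta_j=1\}$ for $t\le1$. Moreover $\tilde u=-h_{sj}\alpha\psi(t)$, where
\[
\dot\psi=-\psi+\gamma\cos\psi,\qquad\psi(0)=0 .
\]
Since $0\le\psi\le\gamma\le1/10$, we have $\psi\ge0.99\gamma(1-e^{-t})\ge\gamma/3$ on $[1/2,1]$. Here $v_0=0$, so (\ref{slow}) gives $|u-\tilde u|\le\alpha/\kappa$. For $\kappa\ge12/\gamma$ we conclude that $-h_{sj}u(t)\ge\alpha\gamma/4$ on $[1/2,1]$.

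Given a predictor with $u$-component $\hat u$, guess that $h_{sj}$ is the sign of $-\int_{1/2}^1\hat u(t;x_j)\,dt$. A wrong guess forces
\[
\int_{1/2}^1|\hat u-u|^2\,dt\ge\frac{\alpha^2\gamma^2}{32}=4\varepsilon .
\]
Let $\Omega$ be the event that at least $3M/4$ guesses are correct. Draw the table and $s$ uniformly at random. The assumption on the learner then gives $\PP(\Omega)\ge1/2$.

\emph{The reduced experiment does not reveal row $s$.} Let $\tilde\PP$ be the law obtained when the observations have mean $\tilde y(t)$. Generate the table from three independent uniform objects: a table $h^\circ$, a row $h'$, and the index $s$. The table is $h^\circ$ with row $s$ replaced by $h'$.

Consider an auxiliary run with the same random choices and noise, in which evaluations are answered from $h^\circ$ and observations are generated from $h'$. This run is independent of $s$. Its training evaluations touch row $s$ with probability at most $Q/M$. By Markov's inequality, its predictor touches row $s$ for more than $M/16$ of the states $x_j$ with probability at most $16Q/M$. Outside these two events, the auxiliary run and the reduced experiment make the same guesses for all but $M/16$ indices.

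The auxiliary run uses at most $N\le M/8$ entries of $h'$. Conditionally on the run and on those entries, the remaining entries are independent fair signs. The number of correct guesses thus has conditional mean at most $9M/16$. By Hoeffding's inequality, it reaches $11M/16$ with probability at most $e^{-M/32}$. For large $p$ we obtain
\[
\tilde\PP(\Omega)\le17Q/M+e^{-M/32}\le e^{-p/40}.
\]

Finally, (\ref{kl}) and (\ref{close}) give $p/80\le CN\delta^2/\sigma^2+\log2$. Since $\delta^2=128\,\varepsilon/(\gamma^2\kappa)$, the theorem follows. \hfill$\square$

\medskip
When $p$ exceeds a constant multiple of $\Lambda$, the algorithm of Theorem~2 is itself a $(Q,N)$-learner with $Q,N\le e^{p/32}$. If also $\sigma^2\kappa\ge1$, the two theorems show that the optimal number of observations for damped families is $p\sigma^2\kappa/\varepsilon$, up to a power of $\Lambda$.

\section*{Results for Explicit ReLU Networks and the $\ell^1$ Norm}

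Theorem~3 gives the learner no formula for the vector field. Under the basic assumption of cryptography, a formula does not help. The same construction also covers families that are \emph{$\ell^1$-damped}, meaning that the diameter of $D$, conditions (\ref{circle}) and (\ref{speed}), and the error are all measured in the $\ell^1$ norm. This is the natural norm for compartmental models.

\subsection*{Theorem 4 (Lower Bound for ReLU Neural ODEs)}

Assume that one-way functions exist. Fix a rational $\sigma>0$ and an integer $k\ge1$, and let $\kappa=p^{2k}$. There are damped families on $\R^{2p+1}$, constructible in polynomial time, in which $f_0$ is a ReLU network and $\theta$ enters only through the output bias, with the following property.

Consider any polynomial-time learner that is given the network, makes at most $\sigma^2\kappa$ adaptive observations, and outputs a polynomial-time predictor. For all large $p$, there is a $\theta_*$ for which it achieves $\Err_{\rm u}\le c/p^2$ with probability less than $1/2$. For $\ell^1$-damped families, the same holds with $\sigma^2\kappa^2$ observations.

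\subsection*{Proof}

One-way functions yield pseudorandom functions \cite{hill,ggm}. These are maps $h_s:\{\pm1\}^p\to\{\pm1\}$, computable in polynomial time from the input and the key $s\in\{\pm1\}^p$. For uniform $s$, every polynomial-time algorithm with oracle access distinguishes $h_s$ from a uniformly random function with advantage $o(1)$.

Take a Boolean circuit for $(j,s)\mapsto h_s(j)$, and replace AND, OR and NOT by $\min$, $\max$ and negation. At a real input $(q,v)$ with no zero coordinate, the result has sign $h_{\operatorname{sign}v}(\operatorname{sign}q)$, and its modulus is that of one coordinate. Clip it to $[-m_0,m_0]$, where $m_0=\min\{1,\min_i|q_i|,\min_i|v_i|\}$. This gives
\[
\Psi(q,v)=m_0\,h_{\operatorname{sign}v}(\operatorname{sign}q),
\]
which is a ReLU network of polynomial size and is $1$-Lipschitz in the maximum norm.

Let $\Gamma=\sqrt\kappa$ in the Euclidean case and $\Gamma=\kappa$ in the $\ell^1$ case. Put $\alpha=1/(3p)$ and $\delta=\alpha/\Gamma$, and consider
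\[
\dot q=0,\qquad \dot u=-u+\alpha\Psi(q/\alpha,v/\delta),\qquad \dot v=-\kappa(v-\delta\theta).
\]
The set $D=\{\|q\|_1,|u|,\|v\|_1\le1/3\}$ is invariant, and (\ref{speed}) holds in both norms with $V=2$. The Euler map is
\[
\Phi(q,u,v)=\bigl(q,\ (1-1/\kappa)u+\alpha\Psi/\kappa,\ \delta\theta\bigr).
\]
If two states differ by $(q',u',v')$, the values of $\alpha\Psi$ differ by at most $\max\{|q'|,\Gamma|v'|\}$. For $\Gamma=\sqrt\kappa$, convexity of the square bounds the squared distance between the images by $(1+1/\kappa)|q'|^2+|u'|^2+|v'|^2$. For $\Gamma=\kappa$, their $\ell^1$ distance is at most $(1+1/\kappa)\|q'\|_1+|u'|+\|v'\|_1$. Thus (\ref{circle}) holds with $L=3$ in the respective norm.

Let $\theta_*=s$, and define
\[
\tilde y(t)=\bigl(q_0,\ e^{-t}u_0+(1-e^{-t})\alpha\Psi(q_0/\alpha,s),\ e^{-\kappa t}v_0\bigr).
\]
This can be computed from one value of $h_s$, without knowing $s$. Its $v$-component differs from the true one by at most $\delta\sqrt p\le1/(3\Gamma)$. Its $u$-component differs by at most
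\[
\alpha\int_0^\infty\min\{2,e^{-\kappa r}/\delta\}\,dr
=\frac{2\alpha}\kappa\Bigl(1+\log\frac1{2\delta}\Bigr)\le\frac1{2\kappa}
\]
for large $p$. Hence $|y-\tilde y|\le1/\Gamma$.

Let $\mu$ be uniform on the states $(\alpha j,0,0)$ with $j\in\{\pm1\}^p$. From such a state,
\[
u(t)=\alpha\,h_s(j)\int_0^te^{-(t-r)}(1-e^{-\kappa r})\,dr ,
\]
and the integral exceeds a positive absolute constant for $t\ge1/2$. If $c$ is small, $\Err_{\rm u}\le c/p^2$ therefore implies the event $\Omega$ that $\hat u$ has sign $h_s(j)$ on at least $3/4$ of the pairs $(j,t)\in\{\pm1\}^p\times[1/2,1]$.

Suppose that the learner succeeds for every $\theta_*$ with $N\le\sigma^2\Gamma^2$, for infinitely many $p$. For uniform $s$, (\ref{kl}) gives $\tilde\PP(\Omega)\ge1/(4e)$, where $\tilde\PP$ uses the means $\tilde y$.

Given an oracle $h$, simulate this experiment with $h$ in place of $h_s$. The learner reads only polynomially many digits, so the simulation takes polynomial time and has total variation error $o(1)$. Test the resulting predictor at $p$ random pairs $(j,t)$, and accept if at least $2/3$ of its signs agree with $h(j)$. For $h=h_s$, the test accepts with probability at least $1/(4e)-o(1)$. For a random function, the tested inputs are distinct and previously unqueried with probability $1-o(1)$, so it accepts with probability $o(1)$. This contradicts pseudorandomness. \hfill$\square$

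\medskip
Since $k$ is arbitrary, no polynomial-time learner has sample complexity $\mathrm{poly}(n,p,1/\varepsilon)\,\kappa^{\beta}$ with $\beta<1$ for damped families, or with $\beta<2$ for $\ell^1$-damped families. The second exponent is also attained.

\subsection*{Theorem 5 (Upper Bound in the $\ell^1$ Norm)}

Suppose that the family is $\ell^1$-damped and that observations can be repeated at the same $(x,t)$. Replace $\Lambda$ by $\Lambda+\log n$. Then a polynomial-time algorithm achieves $\Err\le\varepsilon$ with probability at least $1-\eta$, using
\[
N\le\frac{Cp\Lambda^4}{\varepsilon}\Bigl(1+\frac{n^2\Lambda^3}{\varepsilon^2}\,\sigma^2\kappa^2\Bigr)
\]
observations.

\subsection*{Proof}

Run the algorithm of Theorem~2 with batches of $\lceil C\ell^2\Lambda/\varepsilon\rceil$ pairs $(x,t)$. At each pair, let $Y=y(t)+\bar\xi$ be the average of $1+\lceil Cn^2\sigma^2\kappa^2\ell^2\Lambda/\varepsilon^2\rceil$ observations. By the Gaussian tail bound, with probability at least $1-\eta/4$, all the averaged errors satisfy $\|\bar\xi\|_1\le c\varepsilon/(\ell\kappa)$, where $c$ can be made as small as we wish. Use the signal
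\[
g=a\,\|y_\theta-Y\|_1\,S^\top\operatorname{sign}(y_\theta-Y),
\]
which is then bounded by $e^{C\Lambda}$.

Since $D$ is invariant, $\nu=0$ and $\Delta=d+b$. The subgradient inequality for $\|\cdot\|_1^2$ gives
\[
\frac2\kappa\langle g,\theta-\theta_*\rangle
\ge a\bigl(\|\Delta-\bar\xi\|_1^2-\|b-\bar\xi\|_1^2\bigr)\ge Z-C\ell\|\bar\xi\|_1 ,
\]
where $Z$ is now defined with the $\ell^1$ norm. The proofs of (\ref{bbound}), (\ref{mean}) and (\ref{zmgf}) hold in any norm, because $|\dot\varphi|\le2\|\Delta\|\,\|\dot\Delta\|$ almost everywhere. Taking $\lambda=c\kappa/\ell^2$ in (\ref{zmgf}), we obtain (\ref{cut}) with its margin reduced by at most $\varepsilon/128$. Some proposal therefore has error at most $\varepsilon/4$.

For the selection, apply (\ref{select}) to $R=\|\Delta\|_1^2$, with $\sigma=0$. The observed residual $\|y_\theta-Y\|_1^2$ differs from $R$ by at most $\varepsilon/16$, so the candidate that minimizes its average has error at most $\varepsilon$.

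Finally, an Euler step of size $h\le1/\kappa$ is $(1+Lh)$-Lipschitz in $\ell^1$. By invariance it ends within $h^2e^{C\Lambda}$ of $D$. Euler's method followed by projection thus computes $y_\theta$ and $S$ to accuracy $he^{C\Lambda}$. For $h=e^{-C_2\Lambda}$ with $C_2$ large, the error in $y_\theta$ is absorbed into $\bar\xi$, and the error in $S$ reduces the margin by at most another $\varepsilon/128$. \hfill$\square$

\begin{table*}\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l@{\hskip 2em}l@{\hskip 2em}l@{\hskip 2em}l}
\toprule
Computation & Family & Sufficient & Necessary\\
\midrule
Exhaustive search & General & $p(1+\sigma^2)/\varepsilon$ & \\
Efficient & General & $p\kappa(1+\sigma^2)/\varepsilon$ & $p\sigma^2\kappa/\varepsilon$\\
Efficient & Damped & $p(1+\sigma^2\kappa)/\varepsilon$ & $p\sigma^2\kappa/\varepsilon$\\
Efficient & $\ell^1$-damped & $(1+\sigma^2\kappa^2)\,\mathrm{poly}(n,p,1/\varepsilon)$ & $\sigma^2\kappa^2$\\
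\bottomrule
\end{tabular}
\caption{Worst-case numbers of observations, up to logarithmic factors. The first two lower bounds are unconditional in the evaluation model of Theorem~3. The last assumes one-way functions.}
\label{summary}
\end{table*}

\section*{Discussion}

The results, summarized in Table~\ref{summary}, separate three questions raised by the vanishing gradient problem.

The first is whether stiffness destroys the information needed to predict trajectories. It does not, since exhaustive search pays only a logarithm of $\kappa$. The second is whether optimization must stall. It need not, since the signal (\ref{signal}) reaches an accurate fit in $O(p\Lambda)$ updates with no warm start. The third is whether an efficient method can match exhaustive search on noisy data. It cannot, and for damped families the extra cost is governed by the single quantity $\sigma^2\kappa$. This cost arises even if one only wants to predict a slow variable at late times.

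The threshold $\sigma\approx\kappa^{-1/2}$ has a consequence for experiments. Below it, logarithmically spaced observations make stiffness almost free in terms of data. Above it, no choice of solver, loss, initial states or sampling times removes the worst-case cost. Benchmarks with noiseless data lie below the threshold and so cannot detect this barrier.

The upper bounds assume known initial states, observations of the full state, and a model that contains the true field. They control trajectories, and they identify parameters only to the extent that trajectories determine them. Condition (\ref{circle}) with moderate $L$ excludes systems with rapidly expanding phases, such as relaxation oscillators. When hidden layers are trained, Theorem~1 reduces the problem to online regression but does not solve that regression. The lower bounds concern worst cases, so particular reaction networks may be much easier. We have not tested the algorithm numerically. Identifying the structural properties of physical models that let them avoid the factor $\sigma^2\kappa$ is a natural next problem.

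\end{document}
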